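\documentclass[twocolumn,aps,prx,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Pe}{P_{\mathrm{ent}}}
\newcommand{\Ps}{P_{\mathrm{sep}}}

\begin{document}

\title{Sample Complexity of Entanglement Detection Protocols from One Moment Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Detecting entanglement one copy at a time can be expensive even for pure states.
Liu and Wei showed that, when a bipartite state of total dimension $d$ is equally likely to be Haar random or a product of two Haar-random states, the best adaptive single-copy entanglement detection protocol (EDP) uses $\Theta(d^{1/4})$ copies.
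We give a short, self-contained proof of both halves of this theorem, in which the only integral is the Haar average of a monomial.
The lower bound follows by applying a one-party inequality twice.
The upper bound follows from the same inequality and the birthday problem, using measurements of one subsystem in a fixed basis.
The proof needs no permutation operators, partial transposes, trace norms, or variance estimates.
It also yields the mixed-state and multipartite versions of the theorem.
\end{abstract}

\maketitle

\textbf{Introduction.}
Entanglement underlies many uses of quantum systems, and a large collection of criteria is available for recognizing it \cite{Horodecki,Guhne}.
An experiment, however, sees finitely many measurement outcomes rather than exact expectation values.
Liu and Wei \cite{LiuWei} showed how much this matters by studying a task involving random pure states of dimension $d$.
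A single witness serves as a criterion for their task.
Yet their main theorem states that an entanglement detection protocol (EDP) acting on one copy at a time has optimal sample complexity $\Theta(d^{1/4})$.

The original lower bound follows Chen, Cotler, Huang, and Li \cite{CCHL} in comparing each ensemble with the maximally mixed state.
Its main step is an inequality for a double sum over permutations, proved by an induction with four terms whose signs are checked with tensor networks.
Beckey \emph{et al.} \cite{Beckey} found this inequality independently and proved it with double cosets.
The simplest earlier proof known to us is that of Akresh and Beckey \cite{AkreshBeckey}, who sharpen a bound of Harrow \cite{Harrow}; see also Ref.~\cite{ABL}.
They telescope the difference of the averaged states, partially transpose each term, factor the symmetric projector, and estimate trace norms.
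Their argument has the merit of covering all measurements with positive partial transposes, a larger class than the theorem concerns.

The matching upper bound has required a separate argument.
Ref.~\cite{LiuWei} bounds the variance of a randomized purity estimator, using integrals of up to fourth order over the unitary group.
Ref.~\cite{AkreshBeckey} quotes the algorithm of Ref.~\cite{Beckey}, which in turn relies on the purity estimators of Refs.~\cite{ALL,GHYZ}.
Are these tools necessary, and do the two bounds need different ones?

In this work, we derive both bounds from the Haar moments of monomials.
Two observations shorten the proof.
First, once the one-party inequality is stated for arbitrary positive operators, the two-party inequality is obtained simply by using it twice.
Second, the same inequality analyzes an optimal protocol on the entangled states, so that only a birthday probability and a union bound remain.

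The ingredients themselves are classical.
The rank-one case of our Lemma~\ref{lem:product} is equivalent to Marcus's permanent inequality \cite{Marcus,Arias} and is also the key lemma for purity testing in Ref.~\cite{CCHL}.
Our induction step is the easy case of Bombieri's inequality \cite{BBEM,Pinasco} in which one factor is linear.
Treating the parties one at a time has a counterpart in the telescoping sum of Ref.~\cite{AkreshBeckey}.
Collision tests are standard in classical \cite{Paninski} and quantum \cite{CCHL,ALL,Li} testing, and the collision statistics of a Haar-random state are those of the bosonic birthday problem \cite{AK}.
Our contribution is the way these facts combine into a complete proof, and every fact used is proved below.

\textbf{EDP and State Distribution.}
Let $A$ and $B$ each have dimension $n\ge2$, and put $d=n^2$.
We work with the following distribution from Ref.~\cite{LiuWei}.

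\begin{definition}
To sample $\rho$ from $\pi^*_{d,1}$, toss a fair coin.
On heads, $\rho$ is a Haar-random pure state of $AB$.
On tails, $\rho$ is the product of independent Haar-random pure states of $A$ and $B$.
\end{definition}

An adaptive single-copy EDP receives $T$ copies of $\rho$ in turn.
It measures each with an arbitrary POVM on $AB$, chosen in the light of earlier outcomes, and keeps only classical data.
Finally it computes a value $\hat C(\rho)$ and \emph{accepts}, that is, reports entanglement, if $\hat C(\rho)<0$.
Two numbers describe its quality.
\begin{enumerate}
\item Completeness: $\Pr[\hat C(\rho)<0]$.
\item Soundness: $\Pr[\rho\text{ is entangled}\mid\hat C(\rho)<0]$.
\end{enumerate}
Write $u$ and $v$ for the acceptance probabilities given heads and tails, respectively.
A Haar-random state is entangled almost surely, because the amplitudes of a product vector satisfy the nontrivial equation $z_{11}z_{22}=z_{12}z_{21}$.
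Hence
\begin{equation}\label{eq:cs}
\text{completeness}=\frac{u+v}{2},\quad
\text{soundness}=\frac{u}{u+v}.
\end{equation}

\textbf{Optimal Sample Complexity.}
The following is Theorem~2 of Ref.~\cite{LiuWei}, with explicit constants.
It holds whether the two requirements are read as equalities or as lower bounds.

\begin{theorem}\label{thm:main}
Let $\rho$ be sampled from $\pi^*_{d,1}$.
\begin{enumerate}
\item[(i)] Every adaptive single-copy EDP with completeness at least $1/4$ and soundness at least $5/6$ uses $T\ge\sqrt{\ln(3/2)}\,d^{1/4}$ copies.
\item[(ii)] For all sufficiently large $d$, some single-copy EDP with $T=4\lceil2d^{1/4}\rceil$ copies has completeness exactly $1/4$ and soundness exactly $5/6$.
\end{enumerate}
The minimum number of copies is therefore $\Theta(d^{1/4})$.
\end{theorem}

The full proof occupies Appendices~\ref{app:lemmas}--\ref{app:upper}, and its ideas are as follows.
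For the lower bound, we show that replacing the maximally mixed state of dimension $N$ by a Haar-random state multiplies the probability of any measurement record by at least $e^{-T^2/(2N)}$.
If the state of $B$ is held fixed, a measurement on $AB$ is just a measurement on $A$.
We can therefore make this replacement on one subsystem and then on the other.
Unless $T$ is of order at least $\sqrt n$, the records of the two ensembles overlap too much to be told apart.

For the upper bound, we measure $A$ in the computational basis.
Among about $2\sqrt n$ outcomes, the chance of seeing no repetition tends to $e^{-2}$ for the maximally mixed state and to $e^{-4}$ for a random product state.
The inequality from the lower bound, with $N=d$, transfers the behavior of the maximally mixed state to the entangled ensemble.
Four such blocks of outcomes meet the requirements.

\textbf{Discussion.}
Both halves of Theorem~\ref{thm:main} come from one integral, Eq.~\eqref{eq:moment}.
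The proof also shows that, for this distribution, an EDP of optimal order needs neither random unitaries nor a change of basis, since the state supplies the randomness.
This depends on the prior: the test is not sound for every individual product state.
For single-setting protocols that handle arbitrary states with one random unitary, see Ref.~\cite{Li}.

The mixed-state and multipartite results of Ref.~\cite{LiuWei} need no further lemmas, as we show in Appendix~\ref{app:general}.
Our argument is specific to measurement records whose probabilities factor over the copies, and we do not claim the stronger statement of Ref.~\cite{AkreshBeckey} for measurements with positive partial transposes.

\begin{thebibliography}{99}
\bibitem{Horodecki} R. Horodecki, P. Horodecki, M. Horodecki, and K. Horodecki, Quantum entanglement, Rev. Mod. Phys. \textbf{81}, 865 (2009).
\bibitem{Guhne} O. G\"uhne and G. T\'oth, Entanglement detection, Phys. Rep. \textbf{474}, 1 (2009).
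\bibitem{LiuWei} Z. Liu and F. Wei, Separation between entanglement criteria and entanglement detection protocols, Phys. Rev. Research \textbf{7}, 033121 (2025), arXiv:2403.01664. We refer to the version of March 2024.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, FOCS 2021, p.~574, arXiv:2111.05881.
\bibitem{Beckey} J. Beckey, L. Coffman, A. Shlosberg, L. Schatzki, and F. Leditzky, Product testing with single-copy measurements, arXiv:2510.07820.
\bibitem{AkreshBeckey} O. Akresh and J. Beckey, Tight bounds for purity and product testing from partial transposition, arXiv:2608.27217.
\bibitem{Harrow} A. W. Harrow, Approximate orthogonality of permutation operators, with application to quantum information, Lett. Math. Phys. \textbf{114}, 1 (2023), arXiv:2309.00715.
\bibitem{ABL} O. Akresh, J. Beckey, and F. Leditzky, Tight universal bounds on quantum data hiding with multipartite Werner states, arXiv:2609.40332.
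\bibitem{ALL} A. Anshu, Z. Landau, and Y. Liu, Distributed quantum inner product estimation, STOC 2022.
\bibitem{GHYZ} W. Gong, J. Haferkamp, Q. Ye, and Z. Zhang, On the sample complexity of purity and inner product estimation, arXiv:2410.12712.
\bibitem{Marcus} M. Marcus, The permanent analogue of the Hadamard determinant theorem, Bull. Amer. Math. Soc. \textbf{69}, 494 (1963).
\bibitem{Arias} J. Arias-de-Reyna, Gaussian variables, polynomials and permanents, Linear Algebra Appl. \textbf{285}, 107 (1998).
\bibitem{BBEM} B. Beauzamy, E. Bombieri, P. Enflo, and H. L. Montgomery, Products of polynomials in many variables, J. Number Theory \textbf{36}, 219 (1990).
\bibitem{Pinasco} D. Pinasco, Lower bounds for norms of products of polynomials via Bombieri inequality, Trans. Amer. Math. Soc. \textbf{364}, 3993 (2012).
\bibitem{Paninski} L. Paninski, A coincidence-based test for uniformity given very sparsely sampled discrete data, IEEE Trans. Inf. Theory \textbf{54}, 4750 (2008).
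\bibitem{Li} Z. Li, D. Chen, D. Qin, Y. Yang, and Y. Zhou, Quantum nonlinear properties from a single measurement setting, arXiv:2605.09958.
\bibitem{AK} A. Arkhipov and G. Kuperberg, The bosonic birthday paradox, Geom. Topol. Monogr. \textbf{18}, 1 (2012).
\bibitem{Rudin} W. Rudin, \emph{Function Theory in the Unit Ball of $\mathbb{C}^n$} (Springer, 1980), Sec.~1.4.
\end{thebibliography}

\appendix
\onecolumngrid

\section{Notation and Two Lemmas}\label{app:lemmas}

Let $(N)_T=N(N+1)\cdots(N+T-1)$, with $(N)_0=1$.
Since $1+x\le e^x$,
\begin{equation}\label{eq:rising}
\frac{N^T}{(N)_T}=\prod_{j=0}^{T-1}\Big(1+\frac jN\Big)^{-1}\ge e^{-T^2/(2N)}.
\end{equation}
For a multi-index $\alpha$, write $z^\alpha=\prod_i z_i^{\alpha_i}$, $\alpha!=\prod_i\alpha_i!$, and $|\alpha|=\sum_i\alpha_i$.
In both lemmas, $z$ is a Haar-random unit vector in $\mathbb{C}^N$.

\begin{lemma}[\cite{Rudin}]\label{lem:moment}
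For all multi-indices $\alpha$ and $\beta$,
\begin{equation}\label{eq:moment}
\E\big[z^\alpha\overline{z^\beta}\big]=\delta_{\alpha\beta}\,\frac{\alpha!}{(N)_{|\alpha|}}.
\end{equation}
\end{lemma}

\begin{proof}
Changing the phase of one coordinate preserves the law of $z$, which settles the case $\alpha\ne\beta$.
A standard complex Gaussian vector can be written as $g=Rz$, with $R=\|g\|$ independent of $z$.
The $|g_i|^2$ are independent exponential variables of mean one, and their sum $R^2$ is a Gamma variable of shape $N$.
Thus $\alpha!=\E|g^\alpha|^2=\E R^{2|\alpha|}\,\E|z^\alpha|^2=(N)_{|\alpha|}\,\E|z^\alpha|^2$.
\end{proof}

\begin{lemma}\label{lem:product}
For all positive semidefinite operators $M_1,\dots,M_T$ on $\mathbb{C}^N$,
\begin{equation}
\E\prod_{t=1}^T\bra{z}M_t\ket{z}\ \ge\ \frac{1}{(N)_T}\prod_{t=1}^T\Tr M_t.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $T$, the case $T=0$ being trivial.
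Both sides are linear in each $M_t$, so by the spectral theorem we may take $M_t=\ket{\phi_t}\bra{\phi_t}$ with unit vectors $\phi_t$.
Choose an orthonormal basis whose first vector is $\phi_T$, and expand
$f(z)=\prod_{t<T}\langle\phi_t|z\rangle=\sum_{|\alpha|=T-1}c_\alpha z^\alpha$.
By Eq.~\eqref{eq:moment}, the left side of the lemma equals
\begin{equation}
\E|z_1f|^2=\sum_\alpha|c_\alpha|^2\frac{(\alpha_1+1)\,\alpha!}{(N)_T}
\ \ge\ \sum_\alpha|c_\alpha|^2\frac{\alpha!}{(N)_T}
=\frac{\E|f|^2}{N+T-1}\ \ge\ \frac1{(N)_T},
\end{equation}
where the last step is the induction hypothesis.
\end{proof}

\section{Lower Bound on the Sample Complexity}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a protocol and let $\ell$ be its complete record, including any coin tosses.
The record determines the output and the POVM elements $M_1,\dots,M_T\ge0$ that occurred, where we absorb the probabilities of the coin tosses into the $M_t$.
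On input $\rho$, it has probability $\prod_t\Tr(M_t\rho)$.
(For continuous outcomes, $M_t$ is the density of the POVM with respect to its trace measure, and sums over $\ell$ become integrals.)

Let $\Pe$ and $\Ps$ be the laws of $\ell$ given heads and tails.
Let $Q(\ell)=d^{-T}\prod_t\Tr M_t$ be its law on input $\I/d$.
Lemma~\ref{lem:product} with $N=d$ and Eq.~\eqref{eq:rising} give
\begin{equation}\label{eq:ent}
\Pe(\ell)\ \ge\ e^{-T^2/(2d)}\,Q(\ell).
\end{equation}

For a product state $a\otimes b$, first fix $b$.
The operator $(\I\otimes\bra b)M_t(\I\otimes\ket b)$ on $A$ is positive semidefinite and has trace $\bra b\Tr_AM_t\ket b$.
The operator $\Tr_AM_t$ on $B$ is positive semidefinite and has trace $\Tr M_t$.
Applying Lemma~\ref{lem:product} to $a$ and then to $b$, and using $d=n^2$, we get
\begin{equation}\label{eq:sep}
\Ps(\ell)=\E_b\E_a\prod_t\bra{a\otimes b}M_t\ket{a\otimes b}
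\ \ge\ \frac{\E_b\prod_t\bra b\Tr_AM_t\ket b}{(n)_T}
\ \ge\ \frac{\prod_t\Tr M_t}{[(n)_T]^2}
\ \ge\ e^{-T^2/n}\,Q(\ell).
\end{equation}

So both laws are at least $e^{-T^2/n}Q$.
Summing $\Pe$ over the rejecting records and $\Ps$ over the accepting ones yields
\begin{equation}\label{eq:sum}
(1-u)+v\ \ge\ e^{-T^2/n}.
\end{equation}
By Eq.~\eqref{eq:cs}, the requirements say that $u+v\ge1/2$ and $v\le(u+v)/6$.
Hence $u-v\ge\frac23(u+v)\ge\frac13$.
Eq.~\eqref{eq:sum} now gives $e^{-T^2/n}\le2/3$, that is, $T\ge\sqrt{\ln(3/2)}\,d^{1/4}$.
\end{proof}

\section{Upper Bound on the Sample Complexity}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $m=\lceil2\sqrt n\rceil$ and $T=4m$, and run the following protocol.
\begin{enumerate}
\item Measure subsystem $A$ of every copy in the computational basis.
\item Split the outcomes into four blocks of length $m$.
\item Accept if at least one block contains no repeated outcome.
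\end{enumerate}
As $n\to\infty$, we have $\sum_{j<m}j/n\to2$ and $\sum_{j<m}(j/n)^2\to0$.
Therefore $\prod_{j<m}(1\pm j/n)\to e^{\pm2}$, where $j$ starts at $0$.

For a random product state, Eq.~\eqref{eq:moment} assigns probability $1/(n)_m$ to each string of $m$ distinct outcomes.
There are $n(n-1)\cdots(n-m+1)$ such strings, so a union bound over the blocks gives
\begin{equation}
v\ \le\ 4\prod_{j<m}\frac{1-j/n}{1+j/n}\ \longrightarrow\ 4e^{-4}=0.073\ldots<\frac1{12}.
\end{equation}
Under $Q$, the outcomes are independent and uniform, so each block independently avoids repetitions with probability $q=\prod_{j<m}(1-j/n)$.
Since $T^2/d\to0$, Eq.~\eqref{eq:ent} gives
\begin{equation}
u\ \ge\ e^{-T^2/(2d)}\big[1-(1-q)^4\big]\ \longrightarrow\ 1-(1-e^{-2})^4=0.441\ldots>\frac5{12}.
\end{equation}
For all large $d$, then, $u\ge5/12$ and $v\le1/12$.

A final coin toss makes these values exact.
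Set $\gamma=1/[3(u-v)]\le1$ and $\beta=1/12-\gamma v\ge0$, which depend only on $d$.
Report entanglement with probability $\beta+\gamma$ if the test above accepts, and with probability $\beta$ otherwise.
This is possible because $\beta+\gamma=5/12+\gamma(1-u)\le1$.
The new acceptance probabilities are $\beta+\gamma u=5/12$ and $\beta+\gamma v=1/12$.
By Eq.~\eqref{eq:cs}, the completeness is $1/4$ and the soundness is $5/6$.
\end{proof}

\section{Mixed States and More Parties}\label{app:general}

This appendix is not needed for Theorem~\ref{thm:main}.
Let $\pi_{d,k}$ be the law of the $d$-dimensional marginal of a Haar-random vector in $\mathbb{C}^d\otimes\mathbb{C}^k$.
Take $K\ge2$ parties of dimension $n\ge2$, and let $d=n^K$ and $k=r^K$ for a positive integer $r$.
On heads, draw $\rho$ from $\pi_{d,k}$.
On tails, let $\rho$ be a product of $K$ independent states drawn from $\pi_{n,r}$.
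Call a state entangled if it is not fully separable.
The cases $K=2$ and $k=1$ of the next theorem are the two generalizations in Ref.~\cite{LiuWei}.

\begin{theorem}
For this distribution, every adaptive single-copy EDP with completeness at least $1/4$ and soundness at least $5/6$ uses
\begin{equation}
T\ \ge\ \sqrt{\frac{2\ln(3/2)}{K}}\,(dk)^{1/(2K)}
\end{equation}
copies.
For $k=1$, fixed $K$, and all sufficiently large $d$, $4\lceil2d^{1/(2K)}\rceil$ copies suffice.
\end{theorem}

\begin{proof}
Pass to the purifications, so that each party has dimension $N=nr$ and each $M_t$ becomes $M_t\otimes\I_k$.
This leaves $Q$ unchanged, because $\Tr(M_t\otimes\I_k)/(dk)=\Tr M_t/d$.
For tails, apply Lemma~\ref{lem:product} once per party, as in Eq.~\eqref{eq:sep}.
For heads, apply it once in dimension $N^K$.
Both laws are then at least $e^{-KT^2/(2N)}Q$, so $(1-u)+v\ge e^{-KT^2/(2N)}$.
Every state drawn on tails is separable, so soundness still forces $v\le(u+v)/6$, and again $u-v\ge1/3$.
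The lower bound follows because $N=(dk)^{1/K}$.

For $k=1$, run the protocol of Appendix~\ref{app:upper} on the first party.
Its analysis used the other parties only through the condition $T^2/d\to0$ and the fact that a Haar-random state is almost surely entangled.
Both remain true.
\end{proof}

\end{document}
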